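# Sharp Error Bounds for Group-quadratic Regularized Optimal Transport Problems with Prescribed Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group-quadratic regularized optimal transport (OT) problems can be solved efficiently by the corrected inexact proximal augmented Lagrangian method (ciPALM) of Yang, Liang, Chu and Toh. Its linear convergence rests on a Lipschitz error bound whose validity in the presence of the group term was left open. In this paper, we ask what the marginals alone imply about this bound. Let $g$ be the largest number of balanced blocks into which the two marginals can be split, so that $g=\gcd(m,n)$ for uniform weights. We prove an error bound with Hölder exponent $1/(2^g-1)$ for all costs, groups and regularization parameters. When both parameters are positive, this exponent is best possible for every pair of marginals. In particular, the Lipschitz bound is guaranteed for uniform weights if and only if $m$ and $n$ are coprime. We also determine the worst exponent for the label groups used in domain adaptation, where two classes suffice to attain it. Finally, for $g\ge2$ and bounded penalty parameters, the worst-case rate of the ciPALM is exactly $k^{-1/(2^g-2)}$, and it is attained from an open set of initial points.

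## 1 Introduction

Optimal transport (OT) compares two distributions through the cheapest plan that moves one onto the other. Regularization is the usual way to build side information into that plan. Given a cost matrix $C\in\mathbb R^{m\times n}$, Yang, Liang, Chu and Toh [17] study the problem

$$
\min_{X\in\mathscr T}\ \langle C,X\rangle+\lambda_1\sum_{G\in\mathcal G}\omega_G\|x_G\|+\frac{\lambda_2}{2}\|X\|_F^2. \tag{1.1}
$$

Here $\lambda_1,\lambda_2,\omega_G\ge0$, the groups $G\in\mathcal G$ partition the entries of $X$, and $x_G$ collects the entries in $G$. The main example of the feasible set is

$$
\mathscr T=\{X\ge0:\ X\mathbf 1_n=\alpha,\ X^\top\mathbf 1_m=\beta\}, \tag{1.2}
$$

where we always take $\alpha,\beta$ positive with equal total mass. Partial and martingale constraints are also allowed. In domain adaptation [1, 3], the rows are divided into classes, and a group consists of the entries of one column that belong to one class. We call these *label groups*.

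In [17], problem (1.1) is solved by a corrected inexact proximal augmented Lagrangian method (ciPALM). Let $\mathcal T$ be the Karush–Kuhn–Tucker (KKT) operator, written $\mathcal T_\ell$ there, and let $\Omega=\mathcal T^{-1}(0)$. We say that an *error bound of order $q\ge1$* holds if, for every $r>0$, there is a $\kappa>0$ such that

$$
\operatorname{dist}(\zeta,\Omega)^q\le\kappa\operatorname{dist}(0,\mathcal T(\zeta))\qquad\text{whenever }\operatorname{dist}(\zeta,\Omega)\le r. \tag{1.3}
$$

The case $q=1$ is Assumption B of [17]. It yields linear convergence of the ciPALM, and conditions of this kind also underlie the rates in [8, 19]. It holds for $\lambda_1=0$ by polyhedrality. The case $\lambda_1>0$ is the first open problem in [17, Section 6].

The available results do not settle this case. For the group lasso with a smooth loss, Lipschitz error bounds are due to Tseng [15] and to Zhou and So [18]. Li and Li [7] recently related such bounds to subregularity of the KKT mapping, again for models with a smooth term. Lin, Shi, Xiao and Zhang [9] treat a nonsmooth loss under strict complementarity and linear independence conditions. The Polyak–Łojasiewicz inequality in [4] concerns quadratically regularized OT without groups. For convex quadratic and conic feasibility systems, Hölder bounds are known in terms of a degree of singularity [10, 14, 16]. That degree depends on the whole instance, and its a priori bounds grow with the number of nonlinear constraints, which here is the number of groups.

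In applications, the cost and the groups vary while the marginals are often fixed in advance. We therefore ask: *for given marginals, which error bound holds for every cost and every grouping?* A *splitting* of $(\alpha,\beta)$ into $k$ blocks consists of partitions $I_1,\dots,I_k$ of the rows and $J_1,\dots,J_k$ of the columns into nonempty sets with

$$
\sum_{i\in I_l}\alpha_i=\sum_{j\in J_l}\beta_j,\qquad l=1,\dots,k.
$$

Let $g$ be the largest possible $k$. The condition $g=1$ is the classical nondegeneracy of the transportation polytope [6]. For uniform weights, each $|I_l|$ is a multiple of $m/\gcd(m,n)$, and so $g=\gcd(m,n)$.

We show that the answer is the order $2^g-1$. The upper bound requires neither strong convexity nor strict complementarity, and it extends to partial and martingale constraints. For label groups with $\lambda_1,\lambda_2>0$, the worst order is either $2^g-1$ or $2^{g-1}-1$, and we determine which. For example, with uniform weights and $m=n\ge3$, two classes of points on a line can force the order $2^{n-1}-1$. With one point fewer on either side, every instance has order one. We then derive the exact worst-case rates of the ciPALM. The bad cost matrices form a null set, so these results are compatible with the fast convergence reported in [17].

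Section 2 gives an error bound for an abstract inequality system, and Section 3 applies it to (1.1). The extremal instances are constructed in Section 4. Section 5 treats the ciPALM, and Section 6 lists the remaining questions.

**Notation and preliminaries.** We write $z=z^+-z^-$ for the decomposition of a vector into its positive and negative parts. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the problem data, the algorithmic parameters and the bounded set under consideration. They do not depend on the point or the iteration index.

Hoffman's bound [5] states that the distance to a nonempty polyhedron is at most a constant times the violation of a fixed linear system defining it. On bounded sets, this system may also contain conditions $s(w)^+=\bar s$, with $s$ affine and $\bar s\ge0$, whose violation is measured by $\|s(w)^+-\bar s\|$. Indeed, such a condition means that $s_j=\bar s_j$ where $\bar s_j>0$ and $s_j\le0$ elsewhere. For $\bar s_j>0$ and bounded $s_j$, we have $|s_j-\bar s_j|\lesssim|s_j^+-\bar s_j|$.

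## 2 An error bound for one-sided ball constraints

In this section, we study the systems that will describe the dual solutions of (1.1). Let $Q$ be a polyhedron, let $s_i$ be finitely many vector-valued affine maps, and let $a_i>0$. Define

$$
h_i(w):=\|s_i(w)^+\|^2-a_i^2,\qquad D:=\{w\in Q:\ h_i(w)\le0\text{ for all }i\}.
$$

Fix $\bar w\in D$, and set

$$
E:=\{i:h_i(\bar w)=0\},\qquad l_i(w):=\langle\nabla h_i(\bar w),w-\bar w\rangle,\qquad Q_0:=\{w\in Q:\ l_i(w)\le0,\ i\in E\}.
$$

**Proposition 2.1.** *Let $k\ge\dim Q_0$ be an integer. If $w$ lies in a fixed bounded set, $\operatorname{dist}(w,Q)\le\eta$, and $h_i(w)\le\eta$ for all $i$, then*

$$
\operatorname{dist}(w,D)\lesssim\eta^{2^{-k}}.
$$

*If no $l_i$ with $i\in E$ vanishes identically on $Q_0$, then $\operatorname{dist}(w,D)\lesssim\eta$.*

*Proof.* See Appendix A. ∎

The loss of one square root per reduction step is the mechanism of [14, 16]. What we need is that the number of steps is bounded by the dimension, even though a step may produce only inequalities.

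## 3 An error bound determined by the marginals

In this section, we prove the upper bound for all three constraint sets. We collect $X$ and the nonnegative slack variables in a vector $x$, and write the problem as

$$
\min_x\ \langle c,x\rangle+p(x)\quad\text{s.t. }\mathcal Ax=b,\qquad p(x):=\sum_G\Big(a_G\|x_G\|+\frac{\mu_G}{2}\|x_G\|^2\Big)+\delta_{\{x\ge0\}}(x).
$$

For $G\in\mathcal G$, we have $a_G=\lambda_1\omega_G$ and $\mu_G=\lambda_2$. Each slack variable is a singleton group with $a_G=\mu_G=0$. Variables that [17] confines to the zero cone are deleted, which does not affect (1.3). The set $F:=\{x\ge0:\mathcal Ax=b\}$ is assumed nonempty and is a polytope.

With $s(w):=\mathcal A^\top w-c$ and $\zeta=(w,x)$, the dual objective and the KKT operator are

$$
f(w)=p^*(s(w))-\langle b,w\rangle,\qquad \mathcal T(\zeta)=\big(\mathcal Ax-b,\ \partial p(x)-s(w)\big).
$$

Since the constraints are polyhedral, $\Omega=\mathcal D\times\mathcal P\ne\emptyset$, where $\mathcal D$ and $\mathcal P$ are the dual and primal solution sets. Moreover, $\mathcal D=\{w:s(w)\in\partial p(x^*)\}$ for each $x^*\in\mathcal P$.

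We may assume that every $a_G>0$. A group with $a_G=0$ can be split into singletons, and a singleton can be given any positive weight if that weight is subtracted from its cost. Neither operation changes $\mathcal T$.

Let $\mathcal A_{\operatorname{supp}x}$ consist of the columns of $\mathcal A$ indexed by the support of $x$, and define

$$
g:=1+\max_{x\in F}\big(\operatorname{rank}\mathcal A-\operatorname{rank}\mathcal A_{\operatorname{supp}x}\big). \tag{3.1}
$$

For (1.2), this agrees with the definition in Section 1. Indeed, $\operatorname{rank}\mathcal A_{\operatorname{supp}x}$ is $m+n$ minus the number of components of the bipartite support graph. These components form a splitting, and every splitting arises from a plan that is positive exactly on its blocks.

**Lemma 3.1.** *Given $z$ and $x$, put $\xi_G:=(z_G^+-\mu_Gx_G)/a_G$. Then $z\in\partial p(x)$ if and only if*

$$
x\ge0,\qquad\langle z^-,x\rangle=0,\qquad\|\xi_G\|\le1\ \text{ and }\ x_G=\|x_G\|\xi_G\ \text{ for all }G. \tag{3.2}
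$$

*Moreover, let $d=(\mathcal Ax-b,z-s(w))\in\mathcal T(\zeta)$ and $\zeta^*=(w^*,x^*)\in\Omega$. Define $\xi^*$ from $z^*:=s(w^*)$ and $x^*$. Then $\Gamma:=\langle d,\zeta-\zeta^*\rangle$ satisfies*

$$
\Gamma=\langle z^-,x^*\rangle+\langle(z^*)^-,x\rangle+\sum_G\Big[\mu_G\|x_G-x_G^*\|^2+a_G(\|x_G\|+\|x_G^*\|)(1-\langle\xi_G,\xi_G^*\rangle)\Big]. \tag{3.3}
$$

*Proof.* By the sum rule, $z\in\partial p(x)$ means that $x\ge0$ and $z_G\in\mu_Gx_G+a_G\partial\|\cdot\|(x_G)-t_G$ for some $t\ge0$ orthogonal to $x$. If $x_G\ne0$, this says that $z_G^+=\mu_Gx_G+a_Gx_G/\|x_G\|$ and $z_G^-=t_G$. If $x_G=0$, it says that $\|z_G^+\|\le a_G$. This proves (3.2).

Since $\mathcal Ax^*=b$, we have $\Gamma=\langle z-z^*,x-x^*\rangle$. Substituting (3.2) gives (3.3). ∎

All terms in (3.3) are nonnegative. We shall also use

$$
1-\langle\xi_G,\xi_G^*\rangle\ge\max\big\{\tfrac12\|\xi_G-\xi_G^*\|^2,\ 1-\|\xi_G^*\|\big\}. \tag{3.4}
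$$

**Theorem 3.1 (Error bound of order $2^g-1$).** *For all $\zeta$ in a fixed bounded set, all $d\in\mathcal T(\zeta)$ and all $\zeta^*\in\Omega$,*

$$
\operatorname{dist}(\zeta,\Omega)^{2^g}\lesssim\|d\|^2+\langle d,\zeta-\zeta^*\rangle. \tag{3.5}
$$

*Consequently, the inequality in (1.3) holds with $q=2^g-1$ on every bounded set. The full statement (1.3) holds if $F$ contains a positive vector. This is the case for (1.2), and whenever $g=1$.*

*Proof.* We use the notation of Lemma 3.1 and put $\varepsilon:=\|d\|$.

**Step 1: the primal distance.** Following the idea of [18], we describe $\mathcal P$ by means of rays. Let $\hat w$ be the projection of $w$ onto $\mathcal D$, and put $\Delta:=\varepsilon+\|w-\hat w\|$. Then $\|z-s(\hat w)\|\lesssim\Delta$. Fix $\bar x\in\mathcal P$. For each group, we define a polyhedron $R_G$ with $\operatorname{dist}(x_G,R_G)\lesssim\Delta$.

- If $\mu_G>0$, take $R_G=\{\bar x_G\}$. Strong convexity gives $\mu_G\|x_G-\bar x_G\|\le\|z_G-s_G(\hat w)\|$.
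- If $\mu_G=0$ and $\|s_G(w^\circ)^+\|<a_G$ for some $w^\circ\in\mathcal D$, take $R_G=\{0\}$. Applying (3.3) and (3.4) with the fixed saddle point $(w^\circ,\bar x)$ gives $\|x_G\|\lesssim\varepsilon$.
- Otherwise, $\mu_G=0$ and $\|s_G(\cdot)^+\|=a_G$ on all of $\mathcal D$. The positive part is convex and the Euclidean ball is strictly convex, so $s_G(\cdot)^+$ equals a constant $a_G\bar\xi_G$ on $\mathcal D$. Take $R_G=\mathbb R_+\bar\xi_G$, and use $x_G=\|x_G\|\xi_G$ together with $\|\xi_G-\bar\xi_G\|\lesssim\Delta$.

Let $R:=\prod_GR_G$. These estimates with $\Delta=0$ show that $\mathcal P\subseteq R$. Conversely, (3.2) gives $s(\hat w)\in\partial p(x')$ for every $x'\in R$. Thus $\mathcal P=\{x'\in R:\mathcal Ax'=b\}$ is a polytope, and Hoffman's bound yields

$$
\operatorname{dist}(x,\mathcal P)\lesssim\varepsilon+\operatorname{dist}(w,\mathcal D). \tag{3.6}
$$

**Step 2: the dual distance.** Since $\Gamma$ is affine in $x^*$, it suffices to prove (3.5) when $x^*$ is one of the finitely many vertices of $\mathcal P$. Adding an element of $\ker\mathcal A^\top$ to $w$ changes neither side, so we take $w\in\operatorname{range}\mathcal A$. We may also assume that $\eta:=(\varepsilon^2+\Gamma)^{1/2}\le1$.

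Call $G$ *active* if $x_G^*\ne0$, and define

$$
Q:=\big\{w'\in\operatorname{range}\mathcal A:\ s_G(w')^+=\mu_Gx_G^*+a_Gx_G^*/\|x_G^*\|\ \text{ for all active }G\big\}.
$$

By (3.2), the set $\mathcal D\cap\operatorname{range}\mathcal A$ consists of the points of $Q$ that satisfy $\|s_G(\cdot)^+\|\le a_G$ for all inactive $G$. The conditions defining $Q$ fix $s(w')$ on the support of $x^*$. Hence $\dim Q\le g-1$ by (3.1).

For active $G$, (3.3) and (3.4) give $\|z_G^+-(z_G^*)^+\|\lesssim\eta$. For inactive $G$, they give $\|z_G^+\|\le a_G+\mu_G\|x_G\|\le a_G+O(\eta)$. Since $\|z-s(w)\|\le\eta$, we obtain

$$
\operatorname{dist}(w,Q)\lesssim\eta,\qquad\|s_G(w)^+\|^2-a_G^2\lesssim\eta\quad\text{for inactive }G, \tag{3.7}
$$

with constants independent of $w^*$. Proposition 2.1 gives $\operatorname{dist}(w,\mathcal D)\lesssim\eta^{2^{1-g}}$. Together with (3.6), this proves (3.5).

**Step 3: the error bound.** Let $\zeta^*$ be the projection of $\zeta$ onto $\Omega$, and put $\delta:=\|\zeta-\zeta^*\|$. Then $\delta^{2^g}\lesssim\varepsilon^2+\varepsilon\delta$. This gives $\delta^{2^g-1}\lesssim\varepsilon$ if $\varepsilon\le\delta$. If $\varepsilon>\delta$, the same estimate holds because $\delta$ is bounded.

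Suppose that $x^\circ\in F$ is positive. On $\mathcal D$, the entries of $s(w)$ are bounded above by (3.2), and

$$
\langle x^\circ,s(w)\rangle=\langle\bar x,s(w)\rangle+\langle c,\bar x-x^\circ\rangle\ge\langle c,\bar x-x^\circ\rangle.
$$

So $s(\mathcal D)$ is bounded, $\Omega$ is compact modulo $\ker\mathcal A^\top$, and (1.3) follows.

For (1.2), the product plan is positive. If $g=1$, then $\mathcal A\mathbf 1=\mathcal Ax'$ for some $x'$ supported in $\operatorname{supp}\bar x$. The vector $\bar x+t(\mathbf 1-x')$ is then positive and feasible for small $t>0$. ∎

**Remark 3.1 (Comments on the number $g$).** If $b$ lies in no proper subspace of $\operatorname{range}\mathcal A$ spanned by columns of $\mathcal A$, then $g=1$. Hence, for each of the three constraint sets, almost every feasible right-hand side gives order one simultaneously for all costs and groups.

In the nondegenerate case with $\lambda_2>0$, the constant can also be chosen independently of the cost and the partition.

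**Proposition 3.1.** *Consider (1.2) with $g=1$ and $\lambda_2>0$. Let $N:=m+n$, let $\bar a>0$ be an upper bound for all $\lambda_1\omega_G$, and let*

$$
\vartheta:=\frac1{mn}\min_{(I,J)}\Big|\sum_{i\in I}\alpha_i-\sum_{j\in J}\beta_j\Big|>0,
$$

*where $I$ and $J$ are neither both empty nor both full. Then (1.3) holds with $q=1$ and*

$$
\kappa=2N(1+r/\vartheta)+2N^2(\lambda_2+2\bar a/\vartheta)+2/\lambda_2.
$$

*For uniform probability weights with $\gcd(m,n)=1$, we have $\vartheta\ge(mn)^{-2}$.*

*Proof.* Take $\zeta^*$ and $\delta\le r$ as in Step 3, so that $\Gamma\le\varepsilon\delta$. The net flow of $x^*$ across the cut defined by $(I,J)$ is $\sum_I\alpha_i-\sum_J\beta_j$. Every cut therefore contains an entry of size at least $\vartheta$, and such entries contain a spanning tree $H$.

Put $K:=\lambda_2+2\bar a/\vartheta$. By (3.3), (3.4) and the Cauchy–Schwarz inequality,

$$
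\|(z^+-z^*)_H\|^2\le\sum_{G\cap H\ne\emptyset}\big(\lambda_2\|x_G-x_G^*\|+a_G\|\xi_G-\xi_G^*\|\big)^2\le K\Gamma.
$$

We also have $\|z_H^-\|\le\Gamma/\vartheta$ and $\|x-x^*\|^2\le\Gamma/\lambda_2$. Summing along the paths of $H$ gives $\operatorname{dist}(w,\mathcal D)\le N\|(s(w)-z^*)_H\|$. Hence

$$
\delta\le N(1+r/\vartheta)\varepsilon+\big(N\sqrt K+\lambda_2^{-1/2}\big)\sqrt{\varepsilon\delta}.
$$

The last term is at most $\delta/2+(N^2K+1/\lambda_2)\varepsilon$, which gives the stated $\kappa$. For uniform weights, each difference in the definition of $\vartheta$ is a nonzero multiple of $1/(mn)$. ∎

For arbitrary marginals, order one remains the typical case, in the spirit of the generic optimality conditions in [2].

**Proposition 3.2.** *Fix all data except $C$. For almost every $C\in\mathbb R^{m\times n}$, inequality (3.5) holds with $2^g$ replaced by $2$.*

*Proof.* Call a group $G$ of entries of $X$ *critical* if $x_G^*=0$ for some $x^*\in\mathcal P$ and $\|s_G(\cdot)^+\|=a_G$ on all of $\mathcal D$. A saddle point with $x_G^*=0$ remains a saddle point when $C$ is replaced by $C+t\mathbf 1_G$ with $t>0$, and it then satisfies $\|s_G^+\|<a_G$. So $G$ is critical at no more than one point of each line parallel to $\mathbf 1_G$. The set of these costs is semialgebraic, and it is null by Fubini's theorem.

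Suppose that no group is critical. In Step 2, include the linear constraints of the slack variables in $Q$. Averaging gives a dual solution $\bar w$ at which all other inactive constraints are strict. Then $E=\emptyset$, and the last assertion of Proposition 2.1 applies. ∎

## 4 Sharpness of the exponent

In this section, we consider (1.2) with $g\ge2$ and $\lambda_1>0$, and write $w=(u,v)$. Set $g':=g$ if some splitting into $g$ blocks has a block with at least two rows and at least two columns. Otherwise, set $g':=g-1$. For uniform weights, $g'=\gcd(m,n)$ unless one of $m,n$ divides the other, in which case $g'=\min\{m,n\}-1$.

**Theorem 4.1 (Arbitrary groups).** *Let $\lambda_2\ge0$. If $\lambda_2=0$, exclude the case $m=n=2$ with uniform weights. There are a cost and a partition, with all $\omega_G=1$, for which (1.3) fails for every $q<2^g-1$. In the excluded case, there is still an instance for which it fails with $q=1$.*

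**Theorem 4.2 (Label groups).** *Let $\lambda_2>0$.*

(i) *If every group lies in one column, then (3.5) holds with $g'$ in place of $g$, and (1.3) holds with $q=2^{g'}-1$.*

(ii) *If $g'\ge2$, there is an instance with label groups, two classes and all $\omega_G=1$ for which no smaller order holds.*

(iii) *For uniform probability weights with $m=n\ge3$, this instance can be chosen with the squared Euclidean cost between points on a line.*

Together with Theorem 3.1, the first of these gives the following characterization.

**Corollary 4.1.** *Fix any marginals in (1.2), and fix $\lambda_1>0$ and $\lambda_2\ge0$. Assumption B of [17] holds for all costs, partitions and group weights if and only if $g=1$.*

### 4.1 Three families of instances

We reproduce the classical chain $y_k^2\le y_{k-1}$ (see [14, 16]) within a transport problem. This requires some care, because each entry of $s(w)$ is shifted only by a difference of two block potentials.

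Fix a splitting into $g$ blocks, and choose $i_k\in I_k$ and $j_k\in J_k$. In each example, we specify a partition with unit weights, a plan $\bar x$ whose support components are the blocks, and a matrix $\bar S\in\partial p(\bar x)$. On the support of $\bar x$, the matrix $\bar S$ is determined by (3.2). All entries not otherwise specified are $-1$. We set $C:=-\bar S$, so that $(0,\bar x)\in\Omega$.

Given a scale $a>0$ and $y\in\mathbb R^{g-1}$, let $t_1=0$ and $t_{k+1}=t_k+ay_k$. Define $w(y)$ by $u_i=t_k$ on $I_k$ and $v_j=-t_k$ on $J_k$. Then

$$
\langle b,w(y)\rangle=0,\qquad s_{ij}(w(y))=\bar S_{ij}+t_k-t_l\quad(i\in I_k,\ j\in J_l).
$$

Up to $\ker\mathcal A^\top$, these are all the vectors $w$ with $s(w)=\bar S$ on the support of $\bar x$. For small $y$, the negative entries stay negative and impose no constraint. We use the convention $y_0=y_g=0$.

**Example 1.** Let $\bar x$ be positive on $B:=\bigcup_kI_k\times J_k$, and put $i_0:=i_1$. The groups are $B$, the pairs

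$$
G_k:=\{(i_{k-1},j_{k+1}),\ (i_{k+1},j_k)\},\qquad1\le k\le g-1,
$$

and the remaining singletons. Put $\bar S=a:=\lambda_1/\sqrt2$ on each $G_k$. For small $y$, we have $w(y)\in\mathcal D$ exactly when

$$
(1-y_{k-1}-y_k)^2+(1+y_k)^2\le2,\qquad1\le k\le g-1. \tag{4.1}
$$

**Example 2.** Suppose that $g'=g$, and let the first block have at least two rows and two columns. On this block, let $\bar x$ be a vertex of its transportation polytope. Its support is a forest, so it has a zero entry, which we name $(i_0,j_1)$. The support is connected by the maximality of $g$. Choose $i_1\ne i_0$, and let $\bar x$ be positive on the other blocks.

Label the rows of $I_k$ by the parity of $k$, except that $i_0$ is labelled even. In column $j_k$, the group of parity opposite to $k$ is inactive. Set $a:=\lambda_1$ and

$$
\bar S_{i_{k-1}j_k}=\lambda_1\quad(1\le k\le g),\qquad\bar S_{i_{k+1}j_k}=0\quad(1\le k<g).
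$$

These entries belong to those inactive groups. For small $y$, the constraints are

$$
(1-y_{k-1})^2+(y_k^+)^2\le1,\qquad1\le k\le g. \tag{4.2}
$$

**Example 3.** Suppose that $g'=g-1\ge2$. Let $\bar x$ be positive on all blocks, and label $I_k$ by the parity of $k$. Use $a=\lambda_1$ and the entries of Example 2 for $k\ge2$, and set $\bar S_{i_2j_1}=\lambda_1$. The constraints are (4.2), with the first one replaced by $(1+y_1)^2\le1$.

Put $M:=2^{g-1}$ in Examples 1 and 2, and $M:=2^{g-2}$ in Example 3. In all cases $M\ge2$.

**Lemma 4.1.** *The following statements hold in each example.*

(i) *We have $\mathcal D=\ker\mathcal A^\top$. If a small $y$ violates the constraints by at most $\eta$, then $|y_k|\lesssim\eta^{2/M}$ for $k\le g-2$.*

(ii) *For small $\delta>0$, there is a $y^\delta$ with $y^\delta_{g-1}=\delta$ and $y^\delta_k=O(\delta^2)$ for $k\le g-2$ that violates the constraints by $O(\delta^M)$.*

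*Proof.* **Statement (i).** We may assume that $\eta\le1$. The $k$th constraint in (4.1) reads

$$
-2y_{k-1}+(y_{k-1}+y_k)^2+y_k^2\le0.
$$

So in Example 1, $y_k^2\le\eta+2|y_{k-1}|$. In Example 2, constraint $k+1$ gives $y_k\ge-\eta$, and constraint $k$ gives $(y_k^+)^2\le\eta+2|y_{k-1}|$. In both cases, induction yields $|y_k|\lesssim\eta^{2^{-k}}$ for $k\le g-1$. In Example 3, the induction starts from $|y_1|\le\eta$ and yields $|y_k|\lesssim\eta^{2^{1-k}}$.

Taking $\eta=0$ shows that $y=0$ is the only small solution. Since $\mathcal D$ is convex, it equals $\ker\mathcal A^\top$.

**Statement (ii).** Set $y_{g-1}=\delta$ and $y_{k-1}=3y_k^2$ for $2\le k\le g-1$. For these $k$ and small $\delta$, we have $0\le y_{k-1}\le y_k\le1$. The left side minus the right side is then at most $-6y_k^2+5y_k^2$ in (4.1), and at most $-y_{k-1}+y_k^2$ in (4.2). Constraint $g$ of (4.2) also holds.

Only the first constraint is violated, by $2y_1^2$, $y_1^2$ and $2y_1+y_1^2$ in the three examples. Since $y_1\asymp\delta^{2^{g-2}}$, the claim follows. ∎

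### 4.2 Proofs of the lower bounds

*Proof of Theorem 4.1 and Theorem 4.2(ii).* Put $w^\delta:=w(y^\delta)$. If $\lambda_2>0$, then

$$
p^*(s)=\frac1{2\lambda_2}\sum_G\big[(\|s_G^+\|-\lambda_1)^+\big]^2.
$$

Passing from $0$ to $w^\delta$ does not change the terms of the active groups. Lemma 4.1 therefore gives

$$
\operatorname{dist}(w^\delta,\mathcal D)\asymp\delta,\qquad f(w^\delta)-\min f\lesssim\delta^{2M}. \tag{4.3}
$$

Now let $\lambda_2=0$ in Example 1. Then $p^*$ is the indicator function of the constraints $\|s_G^+\|\le\lambda_1$, and we must make $w^\delta$ feasible.

The vectors $b,\mathcal A\mathbf 1_{G_1},\dots,\mathcal A\mathbf 1_{G_{g-1}}$ are linearly independent. Indeed, $\langle\mathcal A\mathbf 1_{G_k},w(y)\rangle=-ay_{k-1}$ and $\langle b,w(y)\rangle=0$, so a linear relation cannot involve $G_k$ with $k\ge2$. The vector $\mathcal A\mathbf 1_{G_1}$ has exactly four nonzero entries, all equal. It is proportional to $b$ only in the excluded case.

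Choose $\hat w$ with $\langle b,\hat w\rangle=0$ and $\langle\mathcal A\mathbf 1_{G_k},\hat w\rangle=-1$ for all $k$. Replace $w^\delta$ by

$$
w^\delta+K\delta^M\hat w-K'\delta^{2M}(\mathbf 1_m,0).
$$

Near $0$, the derivative of $\|s_{G_k}\|^2$ along $\hat w$ is at most $-a$. For a large fixed $K$, the second term thus restores the constraints of all $G_k$. It violates the constraint of $B$ by only $O(\delta^{2M})$, because $\bar S_B$ is proportional to $\bar x_B$ and $\langle\bar x,\mathcal A^\top\hat w\rangle=0$. The third term lowers every entry of $s$ and removes this violation for a large fixed $K'$. Only the third term changes $\langle b,w\rangle$. Hence (4.3) holds again.

We pass from (4.3) to a small residual by a standard proximal argument. Let $w'$ minimize

$$
f(w)+L\delta^{2M-2}\|w-w^\delta\|^2.
$$

For a large fixed $L$, (4.3) gives $\|w'-w^\delta\|\le\frac12\operatorname{dist}(w^\delta,\mathcal D)$. Thus $\operatorname{dist}(w',\mathcal D)\asymp\delta$, and $f$ has a subgradient of norm $O(\delta^{2M-1})$ at $w'$.

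The range of $s$ meets the interior of $\operatorname{dom}p^*$, as one sees by taking $u$ very negative. By the chain rule [12, Theorem 23.9], this subgradient equals $\mathcal Ax'-b$ for some $x'\in\partial p^*(s(w'))$. The vectors $x'$ are bounded, since they are nonnegative with bounded marginals. Moreover, $(\mathcal Ax'-b,0)\in\mathcal T(w',x')$. So (1.3) implies $\delta^q\lesssim\delta^{2M-1}$, and therefore $q\ge2M-1$.

In the excluded case, $(w(y^\delta),\bar x)$ has residual $O(\delta^2)$ and distance of order $\delta$ from $\Omega$. This rules out $q=1$. ∎

### 4.3 Label groups

*Proof of Theorem 4.2(i).* Only the case $g'=g-1$ needs an argument. We return to Step 2 of Theorem 3.1. If the support of $x^*$ has fewer than $g$ components, then $\dim Q\le g'-1$, as required.

Otherwise, each component has a single row or a single column, so $x^*$ is positive on all its blocks. Let $V\supseteq Q$ be the $(g-1)$-dimensional affine subspace of $\operatorname{range}\mathcal A$ defined by the equations on the support. An inactive group $G$ in column $j$ contains only rows outside the block of $j$. Raising $v$ and lowering $u$ by one on that block preserves these equations and raises every entry of $s_G$ by one. Hence $l_G$ is nonconstant on $V$ for each $G\in E$.

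It follows that either $\dim Q_0\le g-2$, or $Q_0$ has affine hull $V$ and no $l_G$ vanishes identically on $Q_0$. In both cases, Proposition 2.1 gives $\operatorname{dist}(w,\mathcal D)\lesssim\eta^{2^{1-g'}}$. The rest of the proof is unchanged. ∎

*Proof of Theorem 4.2(iii).* Put $\nu:=\lambda_2/n$. Place the sources at $1,\dots,n$ with alternating labels, and place the targets at

$$
\theta_1=0,\qquad\theta_2=\nu,\qquad\theta_{j+1}=\theta_j+\nu+\lambda_1/2\quad(j\ge2).
$$

Let $C_{ij}=(i-\theta_j)^2$ and $\bar S_{ij}=\bar u_i+\bar v_j-C_{ij}$. We can choose first $\bar u$ and then $\bar v$ so that

$$
\bar S_{i+1,j}-\bar S_{ij}=\nu+2(\theta_j-\theta_{i+1}),\qquad\bar S_{jj}=\lambda_1+\nu.
$$

It follows that $\bar S_{j-1,j}=\lambda_1$, that $\bar S_{21}=\lambda_1$, and that $\bar S_{j+1,j}=0$ for $j\ge2$. The displayed increment exceeds $\lambda_1$ for $i\le j-2$ and is below $-\lambda_1$ for $i\ge j+1$. Hence $\bar S_{ij}<0$ whenever $|i-j|\ge2$.

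After translating $w$ by $(\bar u,\bar v)$, this is Example 3 with the diagonal plan. The entries $-1$ are replaced by other negative numbers, and only their sign was used. ∎

## 5 The worst-case convergence rate of the ciPALM

In this section, we show that these orders determine the speed of the algorithm. By [17, Section 3], the iterates of the ciPALM satisfy

$$
d^{k+1}\in\mathcal T(\tilde\zeta^{k+1}),\qquad\zeta^{k+1}=\zeta^k-\sigma_k\Lambda_k^{-1}d^{k+1},\qquad\|\tilde\zeta^{k+1}-\zeta^{k+1}\|_{\Lambda_k}\le\rho\|\tilde\zeta^{k+1}-\zeta^k\|_{\Lambda_k}, \tag{5.1}
$$

where $\Lambda_k=\operatorname{Diag}(\tau_kI,I)$ and $\rho\in[0,1)$. The variables deleted in Section 3 are initialized at zero and remain there. As in [17], we assume that $\inf\sigma_k>0$, $\inf\tau_k>0$, and $\tau_{k+1}\le(1+\psi_k)\tau_k$ for a summable sequence $\psi_k\ge0$.

Dividing $\Lambda_k$ and $\sigma_k$ by $\prod_{i<k}(1+\psi_i)$ preserves (5.1). We may therefore assume that the norms $\|\cdot\|_{\Lambda_k}$ are nonincreasing in $k$. They are uniformly equivalent to the Euclidean norm. Expanding the squares, as in [13], gives for every $\zeta$

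$$
\|\zeta^{k+1}-\zeta\|_{\Lambda_{k+1}}^2\le\|\zeta^k-\zeta\|_{\Lambda_k}^2-2\sigma_k\langle d^{k+1},\tilde\zeta^{k+1}-\zeta\rangle-(1-\rho^2)\|\tilde\zeta^{k+1}-\zeta^k\|_{\Lambda_k}^2. \tag{5.2}
$$

**Theorem 5.1 (Upper bound on the rate).** *If $g=1$, then $\operatorname{dist}(\zeta^k,\Omega)$ converges to zero R-linearly. If $g\ge2$, then*

$$
\operatorname{dist}(\zeta^k,\Omega)=O\big(k^{-1/(2^g-2)}\big).
$$

*Under the assumptions of Theorem 4.2(i), one may replace $g$ by $g'$.*

*Proof.* By (5.2) and monotonicity, both sequences of iterates are bounded. Let $e_k:=\operatorname{dist}_{\Lambda_k}(\zeta^k,\Omega)$, attained at $\zeta^*$. Since (5.1) gives $\|d^{k+1}\|\lesssim\|\tilde\zeta^{k+1}-\zeta^k\|$, inequality (5.2) implies

$$
\|d^{k+1}\|^2+\langle d^{k+1},\tilde\zeta^{k+1}-\zeta^*\rangle+\|\tilde\zeta^{k+1}-\zeta^k\|^2\lesssim e_k^2-e_{k+1}^2. \tag{5.3}
$$

Also, $e_k\lesssim\operatorname{dist}(\tilde\zeta^{k+1},\Omega)+\|\tilde\zeta^{k+1}-\zeta^k\|$. By (3.5), there is a $\gamma>0$ such that

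$$
e_{k+1}^2\le e_k^2-\gamma e_k^{2^g}.
$$

This proves the claim for $g=1$. For $g\ge2$, the convexity of $t\mapsto t^{1-2^{g-1}}$ shows that $e_k^{2-2^g}$ increases by at least $\gamma$ at each step, unless $e_k$ reaches zero. The same argument applies with $g'$. ∎

**Theorem 5.2 (Attainment of the rate).** *Suppose in addition that $\sup\sigma_k<\infty$. Consider one of Examples 1–3 with $\lambda_2>0$, or the instance of Theorem 4.2(iii). There is an open set $U$, whose closure meets $\Omega$, such that every run started in $U$ satisfies*

$$
\operatorname{dist}(\zeta^k,\Omega)\asymp\operatorname{dist}(w^k,\mathcal D)\asymp k^{-1/(2M-2)}\qquad(k\to\infty).
$$

*Proof.* See Appendix B. ∎

**Remark 5.1 (A small instance).** Take sources $1,2,3,4$ with alternating labels and targets $0,\frac14,1,\frac74$. Use uniform weights, the squared Euclidean cost, and $\lambda_1=\lambda_2=\omega_G=1$. The smallest valid order is $7$, and the ciPALM converges like $k^{-1/6}$ from an open set of initial points. This holds for every $\rho\in[0,1)$ and covers the parameter rules in [17, Section 5]. Since $\|w^{k+1}-w^k\|\lesssim\|\mathcal Ax^{k+1}-b\|$, neither the plans nor their marginal errors converge R-linearly along these runs.

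## 6 Conclusions

In this paper, we determined the worst-case error bound for group-quadratic regularized OT with prescribed marginals. Its order is $2^g-1$ for arbitrary groups and $2^{g'}-1$ for label groups, when both regularization parameters are positive. The assumption used in [17] thus holds for all costs and groups exactly when the marginals are nondegenerate. Otherwise, the ciPALM can converge sublinearly, at the exact rates found in Section 5.

Three questions remain. First, we have not proved sharpness for partial or martingale constraints. Second, we have not determined the worst order for label groups when $\lambda_2=0$. Third, squared Euclidean costs in low dimension form a null set of matrices. Proposition 3.2 therefore does not decide whether order one holds almost surely for random point clouds with $g\ge2$.

## Appendix A. Missing proof in Section 2

*Proof of Proposition 2.1.* We may assume that $\eta\le1$. For $i\in E$, put $\bar s_i:=s_i(\bar w)^+$. Then $l_i(w)=2\langle\bar s_i,s_i(w)-\bar s_i\rangle$. Since $\bar s_i\ge0$,

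$$
h_i(w)=2\langle\bar s_i,s_i(w)^+-\bar s_i\rangle+\|s_i(w)^+-\bar s_i\|^2\ge l_i(w)+\|s_i(w)^+-\bar s_i\|^2. \tag{A.1}
$$

Define index sets and polyhedra recursively by

$$
E_j:=\{i\in E:\ l_i\equiv0\text{ on }Q_j\},\qquad Q_{j+1}:=\{w'\in Q_j:\ s_i(w')^+=\bar s_i\text{ for }i\in E_j\}.
$$

We claim that

$$
D\subseteq Q_j,\qquad\operatorname{dist}(w,Q_j)\lesssim\eta^{2^{-j}}. \tag{A.2}
$$

For $j=0$, this follows from (A.1) and Hoffman's bound. Suppose that it holds for $j$, and let $i\in E_j$. On $D$, we have $l_i=0$ and $h_i\le0$, so (A.1) gives $D\subseteq Q_{j+1}$. Moreover, $|l_i(w)|\lesssim\eta^{2^{-j}}$, so (A.1) gives $\|s_i(w)^+-\bar s_i\|\lesssim\eta^{2^{-j-1}}$. Hoffman's bound completes the induction.

If $\dim Q_k=0$, then $Q_k=D$ and the first assertion follows. Otherwise, since $\dim Q_0\le k$, there is a $j<k$ with $\dim Q_{j+1}=\dim Q_j$. These two polyhedra have the same affine hull, so $E_{j+1}=E_j$.

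By averaging, there is a point of $Q_{j+1}$ at which $l_i<0$ for all $i\in E\setminus E_j$. A short step from $\bar w$ towards it gives $w^\circ\in Q_{j+1}$ with $h_i(w^\circ)<0$ for all $i\notin E_j$. For $i\in E_j$, the function $h_i$ vanishes on $Q_{j+1}$.

Let $w'$ be the projection of $w$ onto $Q_{j+1}$, and put $\eta':=\eta+\|w-w'\|$. Then $h_i(w')\lesssim\eta'$ for all $i$. By convexity, $(1-t)w'+tw^\circ\in D$ for some $t\in[0,1]$ with $t\lesssim\eta'$. Hence

$$
\operatorname{dist}(w,D)\lesssim\eta'\lesssim\eta^{2^{-k}}.
$$

If $E_0=\emptyset$, then $Q_1=Q_0$. The same argument applies with $j=0$ and $\eta'\lesssim\eta$. ∎

## Appendix B. Missing proof in Section 5

*Proof of Theorem 5.2.* The upper bound is Theorem 5.1. For the lower bound, we show that the iterates keep returning to the curve $w^\delta=w(y^\delta)$, along which they can move only slowly. All constants below are independent of the initial point in a fixed neighborhood of $\Omega$.

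We have $\Omega=\ker\mathcal A^\top\times\{\bar x\}$. Put

$$
\Omega_\delta:=\Omega+(w^\delta,0),\qquad\phi(\zeta):=(u_{i_g}-u_{i_{g-1}})/a.
$$

The linear function $\phi$ depends only on $w$. It vanishes on $\Omega$ and equals $\delta$ on $\Omega_\delta$.

**Step 1: slow departure from $\Omega_\delta$.** Let $d=(\mathcal Ax-b,z-s(w))\in\mathcal T(\zeta)$ and $\zeta'\in\Omega_\delta$. The subgradient and Fenchel inequalities give

$$
\begin{aligned}
\langle d,\zeta-\zeta'\rangle&=\langle z-s(w^\delta),x-\bar x\rangle\\
&\ge-p^*(s(w^\delta))-p(\bar x)+\langle s(w^\delta),\bar x\rangle=f(0)-f(w^\delta).
\end{aligned}
$$

By (4.3), (5.2) and the boundedness of $\sigma_k$, there is a $K\ge1$ such that

$$
\operatorname{dist}(\zeta^j,\Omega_\delta)^2\le K\big[\operatorname{dist}(\zeta^k,\Omega_\delta)^2+(j-k)\delta^{2M}\big],\qquad j\ge k. \tag{B.1}
$$

**Step 2: nearly stationary points lie near the curve.** Let $\zeta$ be close to $\Omega$, with $\delta':=\phi(\zeta)>0$. Suppose that

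$$
\eta^2:=\|d\|^2+\langle d,\zeta-\zeta^*\rangle\le1
$$

for some $d\in\mathcal T(\zeta)$ and $\zeta^*\in\Omega$. By (3.3), $\|x-\bar x\|\lesssim\eta$. By (3.7), $w$ is within $O(\eta)$ of $w(y)+\ker\mathcal A^\top$ for some small $y$ that violates the constraints by $O(\eta)$. In particular, $|y_{g-1}-\delta'|\lesssim\eta$. Lemma 4.1 now gives

$$
\operatorname{dist}(\zeta,\Omega_{\delta'})\lesssim\eta^{2/M}+(\delta')^2. \tag{B.2}
$$

**Step 3: induction.** Fix $\chi>0$ so small that $\operatorname{dist}(\zeta,\Omega_\delta)^2\le2K\chi^2\delta^2$ implies $|\phi(\zeta)-\delta|\le\delta/4$. Call $(k,\delta)$ *aligned* if $\operatorname{dist}(\zeta^k,\Omega_\delta)<\chi\delta$. For such a pair, $e_k\asymp\delta$. With $N_\delta:=\lfloor\chi^2\delta^{2-2M}\rfloor$, inequality (B.1) gives

$$
|\phi(\zeta^j)-\delta|\le\delta/4,\qquad k\le j\le k+N_\delta. \tag{B.3}
$$

The sequence $e_j$ is nonincreasing. So, for small $\delta$, some $j$ with $k+N_\delta/2<j\le k+N_\delta$ satisfies

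$$
e_{j-1}^2-e_j^2\lesssim\delta^2/N_\delta\lesssim\delta^{2M}.
$$

By (5.1) and (5.3), we have $\|\zeta^j-\tilde\zeta^j\|\lesssim\delta^M$. Hence $\delta':=\phi(\tilde\zeta^j)$ lies in $[\delta/2,2\delta]$. By (5.3) again, Step 2 applies to $\tilde\zeta^j$ with $\eta\lesssim\delta^M$. Thus (B.2) yields $\operatorname{dist}(\zeta^j,\Omega_{\delta'})\lesssim\delta^2$. It follows that $(j,\delta')$ is aligned whenever $\delta$ is below a fixed threshold.

Let $U$ be the union of the open sets $\{\zeta:\operatorname{dist}(\zeta,\Omega_\delta)<\chi\delta\}$ over all sufficiently small $\delta>0$. Every aligned pair satisfies $\delta\lesssim e_k\le e_0$. So for $\zeta^0\in U$ the threshold is never exceeded, and the construction continues indefinitely.

Each aligned pair $(j,\delta')$ constructed from a pair $(k,\delta)$ satisfies $j\ge N_\delta/2\gtrsim(\delta')^{2-2M}$. For every $i$ between $j$ and the next constructed index, (B.3) gives

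$$
\operatorname{dist}(w^i,\mathcal D)\gtrsim\phi(\zeta^i)\gtrsim\delta'\gtrsim j^{-1/(2M-2)}\ge i^{-1/(2M-2)}.
$$

This proves the lower bound. ∎
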